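\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Minimal elements through pairs of least rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove the minimal element theorem of Hamel and Z\u{a}linescu by repeatedly choosing a comparable pair for which a certain integer is least. The proof uses no ordering principle, no approximate supremum and no triangle inequality. The Brezis--Browder principle has the same proof, and variational principles for set relations are derived as consequences.
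\end{abstract}

\section{Introduction}

Ekeland's principle \cite{Eke} can be read as a statement about the order
\[
x_1\preceq x_2\quad:\Longleftrightarrow\quad f(x_1)+d(x_1,x_2)\le f(x_2).
\]
If the metric space $(X,d)$ is complete and $f:X\to\mathbb{R}$ is lower semicontinuous and bounded from below, then decreasing sequences are Cauchy and have lower bounds, and these two properties produce minimal elements. Vector and set-valued versions lead to preorders on subsets of a product $X\times Z$; see \cite{GTZ}. Hamel and Z\u{a}linescu \cite[Theorem 3.7]{HZ} show that the same two properties suffice there, and their variational principles are modelled on this theorem. It is also covered by a principle of Turinici for semimetrics (\cite{Tur89}; see \cite[Proposition 3]{Tur10}).

Results of this kind have been proved along three lines.

The first goes through the Brezis--Browder principle \cite{BB} (BB-principle). In the first proof in \cite{HZ}, it is applied to the diameter of the projected lower sections. A further induction, in addition to the one inside the BB-principle, shows that the resulting diameter is zero.

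The second uses transfinite induction, as Wong \cite{Won} did for Caristi's theorem. This requires ordinals and more than the principle of dependent choices.

The third gives the simplest proofs known to us. It comes from Dancs, Heged\"us and Medvegyev \cite{DHM} and is followed in \cite[Theorem 4.5]{BT} and in the second proof in \cite{HZ}; see also the Cantor type approach of \cite{GH}. One moves from the current point to an almost farthest point below it, shows that the radii of the lower sections tend to zero, and concludes by the triangle inequality or by an assumed uniqueness of limits.

In this note the selection rule is changed. The conclusion of the theorem concerns a \emph{pair} of comparable elements, so we select pairs. A pair violating the conclusion would have been a candidate at every stage, and no estimate remains to be made. Moreover, we compare pairs by the integer $\lceil 1/d\rceil$, so that a best candidate exists. This second device is borrowed from the exhaustion argument for the Hahn decomposition \cite[\S 29]{Hal}.

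The proof of Theorem \ref{main} is our contribution; the statements are known. That proof needs only the first paragraph of Section \ref{prel}. Sections \ref{tech} and \ref{evp} derive the principal set-valued theorems of \cite{HZ} from it, following the outline of that paper with some shortcuts. Numbers of results in \cite{HZ} refer to the arXiv version of May 2018.

\section{Preliminary Notions}\label{prel}

A preorder $\preceq$ is a reflexive and transitive relation. A sequence $(w_n)$ is decreasing if $w_{n+1}\preceq w_n$ for all $n$, and $w$ is a lower bound for it if $w\preceq w_n$ for all $n$. Throughout, $(X,d)$ is a metric space, not necessarily complete. For a preordered set $\cA\subset X\times Z$, the basic condition is:
\begin{description}
\item[(C0)] every decreasing sequence $((x_n,z_n))\subset\cA$ has a lower bound in $\cA$, and $(x_n)$ is Cauchy.
\end{description}

The rest of this section serves the applications. We call $(\bar x,\bar z)\in\cA$ \emph{$X$-minimal} if $\cA\ni(x',z')\preceq(\bar x,\bar z)$ implies $x'=\bar x$. Keeping the labels of \cite{HZ}, we also consider the following requirements on all decreasing sequences $((x_n,z_n))\subset\cA$:
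\begin{description}
\item[(C1)] if $(x_n)$ is Cauchy, then the sequence has a lower bound in $\cA$;
\item[(C$'$1)] if $x_n\to x$, then the sequence has a lower bound of the form $(x,z)\in\cA$;
\item[(Ca1)] if $(x_n)$ is Cauchy, then $(x_n)$ converges.
\end{description}
Together, (C$'$1) and (Ca1) give (C1).

Let $Y$ be a real separated topological vector space, $K\subset Y$ a proper convex cone containing $0$, and $K^+$ the set of continuous linear functionals which are nonnegative on $K$. Let $F:X\times X\rightrightarrows K$ satisfy $0\in F(x,x)$ and $F(x_1,x_2)+F(x_2,x_3)\subset F(x_1,x_3)+K$ for all $x,x_1,x_2,x_3\in X$. These two conditions make
\[
(x_1,A_1)\preceq_F(x_2,A_2)\quad:\Longleftrightarrow\quad A_2\subset A_1+F(x_1,x_2)+K
\]
a preorder on $X\times 2^Y$.

Finally, let $\emptyset\ne H\subset K\setminus(-K)$ be such that $H+K$ is convex, and put $H_t:=tH+K$ for $t\ge0$. From this convexity and $H_t\subset K$ we get
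\begin{equation}\label{semi}
H_s+H_t=H_{s+t}\subset H_s\qquad\forall s,t\ge0.
\end{equation}
Hence $F(x,x'):=d(x,x')H$ is admissible. Its preorder is denoted by $\preceq_H$.

\section{The minimal element theorem}

The next result is \cite[Theorem 3.7]{HZ}.

\begin{theorem}\label{main}
Let $Z$ be a set and let $\preceq$ be a preorder on $\cA\subset X\times Z$ verifying \emph{(C0)}. Then for each $w_0\in\cA$ there is $\bar w=(\bar x,\bar z)\in\cA$ with $\bar w\preceq w_0$ such that $\cA\ni(x',z')\preceq\bar w$ implies $x'=\bar x$.
\end{theorem}

\begin{proof}
Give a pair of elements $(x,z),(x',z')$ of $\cA$ the \emph{rank} $\lceil 1/d(x,x')\rceil$, which is $\infty$ exactly when $x=x'$. Ranks lie in the well-ordered set $\mathbb{N}\cup\{\infty\}$. Having $w_{2n}$, choose a pair $w_{2n+1},w_{2n+2}\in\cA$ of least rank $r_n$ subject to
\[
w_{2n}\succeq w_{2n+1}\succeq w_{2n+2}
\]
(repetitions are allowed, so there are such pairs). By (C0), $r_n\to\infty$ and $(w_n)_{n\ge0}$ has a lower bound $\bar w=(\bar x,\bar z)\in\cA$.

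If $\cA\ni w'=(x',z')\preceq\bar w$, then $w_{2n}\succeq\bar w\succeq w'$, so the pair $\bar w,w'$ has rank at least $r_n$ for every $n$. Its rank is therefore $\infty$, that is, $x'=\bar x$.
\end{proof}

Symmetry and the triangle inequality played no role, and the Cauchy property was used only for consecutive terms. With ranks $\lceil1/\rho\rceil$, the same words thus prove the following result. It is of the type studied by Altman \cite{Alt}, Turinici \cite{Tur89}, and Kang and Park \cite{KP}.

\begin{theorem}\label{gen}
Let $(W,\preceq)$ be a preordered set and $\rho:W\times W\to[0,\infty)$. Assume that every decreasing sequence $(w_n)$ has a lower bound and satisfies $\rho(w_n,w_{n+1})\to0$. Then for each $w_0\in W$ there is $\bar w\preceq w_0$ such that $\rho(\bar w,w')=0$ for all $w'\preceq\bar w$.
\end{theorem}

\begin{remark}{\rm
The direct proof in \cite{HZ} selects $w_{n+1}\preceq w_n$ with
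\[
d(x_{n+1},x_n)\ge\min\Big(1,\ \sup\{d(x,x_n)\mid \cA\ni(x,z)\preceq w_n\}-\tfrac1n\Big).
\]
The error term is there because the supremum may not be attained, and the truncation because it may be infinite. One must then remove the truncation, deduce that the suprema tend to zero, and pass from radii to diameters. The integer rank makes the error term and the truncation unnecessary. The choice of pairs makes the radii, the diameters and the triangle inequality unnecessary. As before, only dependent choices are used.}
\end{remark}

The farthest point rule does need its last step. In the setting of Theorem \ref{gen} it can fail, even when farthest points exist.

\begin{example}{\rm
Let $W$ be the chain $a_0\succ a_1\succ\dots\succ u\succ v$. Put $\rho(a_n,a_{n+1}):=1/(n+2)$, $\rho(u,v):=1$, and $\rho:=0$ elsewhere. A decreasing sequence is eventually constant or consists of points $a_k$ with $k\to\infty$, so Theorem \ref{gen} applies. Starting at $a_0$, the farthest point rule yields $(a_n)$, whose lower bound $u$ does not satisfy the conclusion. The rule of least rank selects $u,v$ at once.}
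\end{example}

\begin{corollary}[BB-principle]\label{bb}
Assume that every decreasing sequence in the preordered set $W$ has a lower bound, and let $\phi:W\to[-\infty,\infty]$ be increasing. Then for each $w_0\in W$ there is $\bar w\preceq w_0$ such that $\phi(w')=\phi(\bar w)$ for all $w'\preceq\bar w$. One can arrange that $\bar w=w_0$ or $\phi(\bar w)<\phi(w_0)$.
\end{corollary}

\begin{proof}
If $\phi$ is constant below $w_0$, take $\bar w:=w_0$. Otherwise pick $w_1\preceq w_0$ with $\phi(w_1)<\phi(w_0)$. Since bounded monotone real sequences converge, Theorem \ref{gen} applies at $w_1$ with $\rho(w,w'):=|\arctan\phi(w)-\arctan\phi(w')|$.
\end{proof}

\section{Two technical results}\label{tech}

From now on, $\cA\subset X\times(2^Y\setminus\{\emptyset\})$ is nonempty. The sets $A$ with $(x,A)\in\cA$ for some $x$ are called the values of $\cA$, and $Y_\cA$ is their union. The boundedness assumptions of \cite[Theorem 5.8]{HZ} are:
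\begin{description}
\item[(B1)] no sequence in $H+K$ tends to $0$, and $Y_\cA\subset B+K$ for some bounded $B$;
\item[(B2)] $0\notin\operatorname{cl}(H+K)$, and for each neighborhood $U$ of $0$ there is $\lambda>0$ with $Y_\cA\subset\lambda U+K$;
\item[(B3)] some $z^*\in K^+$ is bounded from below on $Y_\cA$ and has $\inf z^*(H)>0$;
\item[(B4)] all $z^*\in K^+$ are bounded from below on $Y_\cA$, and for each $(h_n)\subset H$ some $z^*\in K^+$ has $\limsup z^*(h_n)>0$;
\item[(B5)] $H$ is sequentially compact, and there are a convex cone $C\supset K$ and a bounded set $B$ such that $H\subset\operatorname{int}C$ and $B\not\subset A+C$ for all values $A$.
\end{description}

\begin{proposition}\label{bound}
If one of \emph{(B1)--(B5)} holds, then for each value $A_0$ there is $\varepsilon>0$ such that
\begin{equation}\label{eps}
A_0\not\subset A+H_\varepsilon\quad\text{for all values }A.
\end{equation}
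\end{proposition}

\begin{proof}
Suppose not, and fix $y\in A_0$. For each $n\ge1$ write $y=a_n+nh_n+k_n$ with $a_n$ in some value $A_n$, $h_n\in H$ and $k_n\in K$. Each assumption now leads to a contradiction.

Under (B1), $a_n\in b_n+K$ with $b_n\in B$, and so $H+K\ni(y-b_n)/n\to0$.

Under (B2), take a balanced neighborhood $U$ of $0$ such that $U+U$ misses $H+K$. Then $a_n\in\lambda u_n+K$ with $u_n\in U$, and $(y-\lambda u_n)/n$ lies in both sets for large $n$.

If $z^*\in K^+$ is bounded from below on $Y_\cA$, then $0\le z^*(h_n)\le(z^*(y)-\inf z^*(Y_\cA))/n\to0$. This excludes (B3) and (B4).

Under (B5), take $b_n\in B\setminus(A_n+C)$. Since $b_n-a_n\notin C$, we have $h_n+(b_n-y)/n\notin C$. But a subsequence of these vectors converges to a point of $H\subset\operatorname{int}C$.
\end{proof}

We turn to the closedness assumptions. A set $E\subset Y$ is $v$-closed if $y+t_nv\in E$ for all $n$ and $t_n\to0$ imply $y\in E$. Consider series $\sum\lambda_nh_n$ with $h_n\in H$, $\lambda_n\ge0$ and $\sum\lambda_n=1$. The set $H$ is cs-closed if it contains the sum of each convergent such series. It is cs-complete if each such series with Cauchy partial sums converges to a point of $H$. Either property implies that $H$ is convex. The conditions of \cite[Proposition 5.10]{HZ} are as follows, where in (D1)--(D4) the set $A$ runs over all values:
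\begin{description}
\item[(C$'$2)] if $((x_n,A_n))\subset\cA$, $A_n\subset A_{n+1}+K$ for all $n$, and $x_n\to x$, then there is $A$ with $(x,A)\in\cA$ and $A_n\subset A+K$ for all $n$;
\item[(D1)] for some $v\in H+K$, all sets $A+H_t$ with $t>0$ are $v$-closed;
\item[(D2)] $H$ is bounded and cs-complete, and $A+K$ is sequentially closed;
\item[(D3)] the topology of $Y$ is generated by a family $\mathcal Q$ of seminorms, and each $q\in\mathcal Q$ is majorized on $H$ by some $z_q^*\in K^+$; either $H$ is cs-complete, or $H$ is cs-closed and $\sum y_n$ converges whenever $\sum q(y_n)<\infty$ for all $q\in\mathcal Q$; all $z^*\in K^+$ are bounded from below on $A$, and $A+K$ is sequentially closed;
\item[(D4)] $Y$ is a reflexive Banach space and $H$ is closed and convex; for some $\alpha>0$ one has $\|h+k\|\ge\alpha\|h\|$ for all $h\in H$, $k\in K$; $A+K$ is closed, and $A\subset B+K$ for a bounded set $B$ depending on $A$.
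\end{description}

\begin{proposition}\label{closed}
If \emph{(C$'$2)} and one of \emph{(D1)--(D4)} hold, then $(\cA,\preceq_H)$ verifies \emph{(C$'$1)}.
\end{proposition}

\begin{proof}
Let $((x_n,A_n))_{n\ge1}$ be decreasing with $x_n\to x$, and take $A$ from (C$'$2). We show that $(x,A)\preceq_H(x_1,A_1)$; the same argument then applies to every tail, with the same $A$. So fix $y\in A_1$ and put $t:=d(x_1,x)$. We need $y\in A+H_t$. This is clear for $t=0$, so let $t>0$.

Under (D1), the relation $y\in A_n+H_{d(x_1,x_n)}$ and (\ref{semi}) give
\[
y+d(x_n,x)v\in A+H_{d(x_1,x_n)+d(x_n,x)}\subset A+H_t,
\]
and $v$-closedness yields the claim.

In the other cases, pass to a subsequence with the same first term for which the numbers $\delta_n:=d(x_n,x_{n+1})$ have a finite sum $\mu$. Then $\mu\ge t$. Put $\mu_n:=\sum_{l\le n}\delta_l$. The inclusions $A_n\subset A_{n+1}+\delta_nH+K$ provide, one after another, elements $h_n\in H$ such that
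\begin{equation}\label{sn}
s_n:=\sum\nolimits_{l\le n}\delta_lh_l\quad\text{satisfies}\quad y-s_n\in A_{n+1}+K\subset A+K.
\end{equation}
By (\ref{semi}), it is enough to find $s\in\mu H$ with $y-s\in A+K$.

Under (D2), $(s_n)$ is Cauchy because $s_m-s_n\in(\mu_m-\mu_n)H$ for $m>n$. Under (D3), we get from (\ref{sn}) that
\[
\sum\nolimits_{l\le n}q(\delta_lh_l)\le z_q^*(s_n)\le z_q^*(y)-\inf z_q^*(A)<\infty\qquad\forall q\in\mathcal Q,\ \forall n\ge1.
\]
In both cases the completeness assumptions give $s_n\to s\in\mu H$, and $y-s\in A+K$ by sequential closedness.

Under (D4), write $y-s_n=b_n+k_n$ with $b_n\in B$, $k_n\in K$. Since $s_n\in\mu_nH$, we have $\alpha\|s_n\|\le\|s_n+k_n\|=\|y-b_n\|$. Hence a subsequence of $(s_n)$ has a weak limit $s$, and $s\in\mu H$ because $H$ is weakly closed. Any convex combination $c$ of $s_1,\dots,s_n$ satisfies $s_n-c\in K$, whence $y-c\in A+K$ by (\ref{sn}). By Mazur's lemma, the weak limit $s$ is a norm limit of such combinations. Thus $y-s\in A+K$.
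\end{proof}

\begin{remark}{\rm
The sums $s_n$ and the use of weak compactness come from \cite{HZ}. The observation that \emph{all} convex combinations of the $s_n$ are admissible replaces the block-by-block construction used there for (D4).}
\end{remark}

\section{Ekeland's Variational Principles for Set Relations}\label{evp}

Theorem \ref{main} with $Z:=2^Y$ is \cite[Theorem 5.1(i)]{HZ}. For $z^*\in K^+$ put $\phi(x,A):=\inf z^*(A)$, and write $w'\preceq_{F,z^*}w$ if either $w'=w$, or $w'\preceq_Fw$ and $\phi(w')<\phi(w)$. The next result combines \cite[Theorems 5.1(ii) and 5.4]{HZ}.

\begin{theorem}\label{scal}
Let $z^*\in K^+$, and assume one of the following for $(\cA,\preceq_F)$:

\emph{(i)} \emph{(C0)} holds, $\phi>-\infty$ on $\cA$, and $\inf z^*(F(x,x'))>0$ for $x\ne x'$;

\emph{(ii)} \emph{(C1)} holds, $z^*$ is bounded from below on $Y_\cA$, and for all $\delta>0$
\[
\eta(\delta):=\inf\{z^*(v)\mid v\in F(x,x'),\ d(x,x')\ge\delta\}>0.
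\]

Then for each $w_0\in\cA$ there is $\bar w\in\cA$ with $\bar w\preceq_{F,z^*}w_0$ which is minimal for $\preceq_{F,z^*}$ and $X$-minimal for $\preceq_F$.
\end{theorem}

\begin{proof}
The function $\phi$ is real-valued on $\cA$, and by the definition of $\preceq_F$,
\begin{equation}\label{drop}
(x',A')\preceq_F(x,A)\quad\Longrightarrow\quad 0\le\inf z^*(F(x',x))\le\phi(x,A)-\phi(x',A').
\end{equation}
In case (i), take $\bar w$ from Corollary \ref{bb}. Then $\bar w\preceq_{F,z^*}w_0$, and $\phi$ is constant below $\bar w$. This gives minimality for $\preceq_{F,z^*}$ and, by (\ref{drop}), $X$-minimality.

In case (ii), $\phi$ converges along any decreasing sequence $w_n=(x_n,A_n)$. Given $\delta>0$, for large $n$ and all $m\ge n$ we have $\phi(w_n)-\phi(w_m)<\eta(\delta)$, and so $d(x_m,x_n)<\delta$ by (\ref{drop}). Hence (C1) gives (C0), and (i) holds.
\end{proof}

For $\preceq_H$ we obtain \cite[Theorems 5.8 and 5.9]{HZ}.

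\begin{theorem}\label{H}
Let $(\cA,\preceq_H)$ verify \emph{(C1)} and let $(x_0,A_0)\in\cA$. Assume \emph{(\ref{eps})}, which holds for some $\varepsilon>0$ under each of \emph{(B1)--(B5)}. Then there is an $X$-minimal $(\bar x,\bar A)\preceq_H(x_0,A_0)$, and $d(\bar x,x_0)<\varepsilon$. Under \emph{(B3)}, the conclusion of Theorem \ref{scal} holds as well.
\end{theorem}

\begin{proof}
Put $\cA_0:=\{w\in\cA\mid w\preceq_H(x_0,A_0)\}$. For a decreasing sequence $((x_n,A_n))_{n\ge1}\subset\cA_0$, set $t_n:=\sum_{l=0}^{n-1}d(x_l,x_{l+1})$. By (\ref{semi}), $A_0\subset A_n+H_{t_n}$, so (\ref{eps}) forces $t_n<\varepsilon$. Thus $(x_n)$ is Cauchy, and (C1) provides a lower bound, which lies in $\cA_0$.

Theorem \ref{main} now gives an $X$-minimal element $(\bar x,\bar A)$ of $\cA_0$. It is $X$-minimal in $\cA$, since all elements below it belong to $\cA_0$. From $A_0\subset\bar A+H_{d(\bar x,x_0)}$ and (\ref{eps}) we get $d(\bar x,x_0)<\varepsilon$. Under (B3), $\eta(\delta)\ge\delta\inf z^*(H)>0$, so Theorem \ref{scal}(ii) applies.
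\end{proof}

\begin{corollary}\label{lam}
Let $\varepsilon,\lambda>0$ and let $(x_0,A_0)\in\cA$ satisfy \emph{(\ref{eps})}. Assume \emph{(C$'$2)}, one of \emph{(D1)--(D4)}, and \emph{(Ca1)} for $\preceq_{\lambda H}$. Then there is $(\bar x,\bar A)\in\cA$ such that
\[
A_0\subset\bar A+\lambda d(\bar x,x_0)H+K,\qquad d(\bar x,x_0)<\varepsilon/\lambda,
\]
and $\bar A\not\subset A+\lambda d(x,\bar x)H+K$ for all $(x,A)\in\cA$ with $x\ne\bar x$.
\end{corollary}

\begin{proof}
Replace $d$ by $\lambda d$. Proposition \ref{closed} and (Ca1) give (C1), and Theorem \ref{H} applies.
\end{proof}

\begin{remark}{\rm
Corollary \ref{lam} is \cite[Theorem 5.12]{HZ} with (Ca1) read for the metric $\lambda d$. This condition holds if $X$ is complete, and it follows from (Ca1) for $\preceq_H$ if $\lambda\ge1$. For $\lambda<1$, (Ca1) for $\preceq_H$ is not enough. Take $X:=(0,1]$, $Y:=\mathbb{R}$, $K:=[0,\infty)$, $H:=\{1\}$, $\cA:=\{(x,\{x/2\})\mid x\in X\}$ and $x_0:=\varepsilon:=1$. All $\preceq_H$-decreasing sequences are constant, and (C$'$2), (D1) and (\ref{eps}) hold. Yet for $\lambda=1/4$ and any $\bar x$, the last conclusion fails at $x=\bar x/2$.}
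\end{remark}

\end{document}
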